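# Impatient Forecasters: The Limits of Summarized Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can one final report motivate a forecaster who would rather work later? In a binary-state Poisson model with bounded rewards and a constant effort cost, Li and Libgober show that scoring rules maximize effort in stationary, perfect-learning, and single-signal environments. We show that each of these results extends to a time profile of costs if and only if the profile is nondecreasing. They therefore fail under discounting, contrary to a claim in that paper. For every informative technology, interior prior, and discount factor below one, scoring rules are strictly suboptimal once effort is cheap enough and the horizon long enough. In this limit we find the exact growth rate of effort for each number of reporting dates. In the three environments, with arrival probabilities bounded away from one, the worst-case loss under discounting is exponential. If a dynamic contract sustains $n$ periods of search, scoring rules guarantee only order $\log n$, and we determine this guarantee up to an additive constant.

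**Keywords:** Scoring rules, dynamic moral hazard, discounting, Poisson learning.

**JEL:** D82, D83, D86.

## 1 Introduction

### 1.1 Overview

This paper asks whether scoring rules remain the best way to motivate a forecaster who discounts the future. A forecaster bears the cost of research when he does it, but can be rewarded for accuracy only after the event. Measured against that reward, early research is more expensive than late research.

Li and Libgober (2023), henceforth LL, compare a scoring rule, which uses one report at a terminal date, with contracts that depend on when the report is made. For a constant effort cost, their Theorems 2–4 show that the two sustain equal effort in three classes of learning environments. Their Section 7.2 asserts, without proof, that these conclusions survive time-dependent costs, and discounting in particular.

We determine how far the three theorems extend in this direction. They survive rising costs and nothing else. Under discounting, no informative technology in the model makes scoring rules always optimal. We also measure how much can be lost.

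### 1.2 Model Summary

An agent privately searches for evidence about a binary state. Each period of work may produce a signal, which ends the search. Signals are private and can be fabricated. A designer offers state-contingent rewards in $[0,1]$, paid after the last period, and wants the search to last as long as possible. Our only change to LL's model is that the cost of work may depend on the date.

### 1.3 Results and Intuition

Two periods are enough to see the problem. Let the states be equally likely, and let a period of work reveal the state with probability $1/2$. Work costs $0.2$ at date 1 and $0.1$ at date 2.

Under a scoring rule, an agent who plans one attempt makes it at date 2. Planning two attempts raises his expected cost from $0.1$ to $0.25$. The second attempt reveals the state with ex ante probability $1/4$, and knowing the state is worth at most $1/2$. Since $0.125<0.15$, no scoring rule induces two attempts.

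Now pay $1$ for a correct guess and $0$ for a wrong one at date 1, but $3/4$ and $1/4$ at date 2. The agent gets $0.5$ from never working, $0.525$ from working only at date 2, $0.55$ from working only at date 1, and $0.5625$ from planning both. He strictly prefers two attempts.

With constant costs, the designer only has to keep the agent from stopping early. With falling costs, she must also keep him from starting late. Under a scoring rule, starting one period later makes every attempt cheaper and sacrifices only the last attempt, which is unlikely to be needed.

We have three main results.

1. **The boundary (Theorem 1).** In each of LL's three classes, scoring rules are optimal for all technologies, priors, and cost scales exactly when the time profile of costs is nondecreasing.

2. **Every technology fails (Theorem 2).** Fix an informative technology, an interior prior, and a discount factor below one. As the cost $c$ vanishes, with a long enough horizon, $k$ reporting dates sustain $\ln(1/c)/\sigma_k+O(1)$ periods of search. The constant $\sigma_k$ is explicit and strictly decreasing in $k$.

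3. **The worst case (Theorem 3).** Let the agent discount, let arrival probabilities be at most $\lambda<1$, and suppose a dynamic contract sustains $n$ periods. With logarithms to base $1/(1-\lambda)$, the worst-case effort under the best scoring rule is $\log n+O(1)$ in stationary and perfect-learning environments. It is $\log n+\log\log n+O(1)$ in single-signal environments.

### 1.4 Related Literature

The model, the three classes, and the constant-cost case of Theorem 1 are due to LL. Scoring rules as incentives to learn go back to Osband (1989). Our dynamic contracts are sums of the V-shaped rules that Li, Hartline, Shan, and Wu (2022) show to be optimal for a single effort decision. Building scoring rules from such binary bets is classical (Schervish, 1989); we give each bet its own deadline.

That future rewards encourage an experimenting agent to delay is well known (Bergemann and Hege, 2005; Bonatti and Hörner, 2011; Hörner and Samuelson, 2013). The closest model in this line is Gerardi and Maestri (2012), who study hidden effort, unverifiable signals, and state-contingent pay when evidence is conclusive and one-sided. The deviation of reporting a result without obtaining it appears there and in LL. Our contribution is to show that delay overturns the optimality of scoring rules, and to bound its effect sharply.

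Among recent papers, Cetemen, Kim, Li, and Taylor (2026) show that a payment cap can make an interim review of publicly observed output valuable. Hoga and Lehmann (2026) show that discounting distorts forecasts when the resolution date is uncertain. Here nothing is publicly observed before the end, the resolution date is fixed, and discounting distorts effort.

## 2 Model

### 2.1 Information Acquisition

The state $\theta\in\{0,1\}$ has prior probabilities $p_0,p_1>0$. At each date $t\in\{1,\dots,T\}$ the agent may take one *draw* at cost $c_t>0$. In state $\theta$, a draw yields signal $s$ from a finite set $S$ with probability $\lambda^s_\theta$, and is otherwise *null*. No draws are possible after a signal.

Write $\lambda_\theta=\sum_s\lambda_\theta^s$ and $a_\theta=1-\lambda_\theta$. Throughout, $\lambda_0\le\lambda_1<1$, and the technology is *informative*:
$$\eta:=\sum_{s\in S}(\lambda_1^s-\lambda_0^s)^+>0 .$$
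Since $a_1\le a_0$, the number $\eta$ is the total variation distance between the distributions of a draw in the two states.

LL's three *canonical classes* are:

- **stationary:** $\lambda_0=\lambda_1$;
- **perfect-learning:** $\lambda_0^s\lambda_1^s=0$ for all $s$;
- **single-signal:** $|S|=1$.

We work with unnormalized beliefs. The joint probabilities of the state with $j$ null draws, and with signal $s$ on draw $j$, are
$$x_j=(p_0a_0^j,\;p_1a_1^j),\qquad y_j^s=(\lambda_0^sx_{j-1,0},\;\lambda_1^sx_{j-1,1}).$$
Let $|x_j|=x_{j,0}+x_{j,1}$ and $\underline x_j=\min_\theta x_{j,\theta}$. The odds $\ell_j=x_{j,1}/x_{j,0}$ are nonincreasing in $j$. An agent who plans $h$ draws takes $H(h)=\sum_{j=1}^h|x_{j-1}|$ of them on average.

By *discounting* we mean
$$c_t=c\beta^{T-t},\qquad \beta=1/\delta>1 .$$
These are the costs, in units of the terminal reward, of an agent with a constant flow cost and discount factor $\delta$.

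### 2.2 Contracting

As in LL, a contract is a sequence of nonempty compact menus $[0,1]^2\supseteq M_1\supseteq\dots\supseteq M_T$. The agent makes one irrevocable selection, at the end of a date of his choice, from that date's menu. Selecting $r$ pays $r_\theta$ in state $\theta$. He maximizes expected reward minus cost.

A pure strategy amounts to a *plan*. A plan with $n$ draws lists:

- work dates $t_1<\dots<t_n$, used until a signal arrives;
- a selection $r_j^s\in M_{t_j}$ after signal $s$ on draw $j$;
- a selection $z\in M_{t_n}$ after $n$ null draws, where $t_0:=1$.

We write $\gamma_j=c_{t_j}$. Following LL, ties are broken toward more draws, so a contract *induces* the largest number of draws in any optimal plan. More draws are more informative in the Blackwell order.

### 2.3 Static Implementation and Reporting Dates

Let $N_k$ be the largest number of draws induced by a contract with at most $k$ distinct menus. Such a contract needs only $k$ reporting dates, namely the last date of each menu. Thus $N_1$ is the maximum effort under a scoring rule. Let $N_\infty$ be the maximum over all contracts.

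**Main Question:** *When is $N_1=N_\infty$, and how far apart can they be?*

## 3 Structures of Dynamic Incentives

This section collects our tools. All proofs are in the appendices.

### 3.1 Incentives to Postpone

Given a plan, let $w_{j,\theta}$ be its continuation payoff in state $\theta$ after $j$ null draws:
$$w_n=z,\qquad w_{j-1,\theta}=-\gamma_j+\sum_s\lambda_\theta^sr^s_{j,\theta}+a_\theta w_{j,\theta}. \tag{1}$$
Although these payoffs are net of costs, at an optimum they are feasible rewards.

**Lemma 1 (Continuation Payoffs).** *Under any contract, an optimal plan with $n$ draws satisfies, for $0\le i\le j\le n$,*
$$w_j\in[0,1]^2,\qquad x_i\cdot w_i\ge x_i\cdot w_j,\qquad x_i\cdot w_i\ge x_i\cdot r\ \text{ for all } r\in M_{t_i}.$$

While the menu is unchanged, the agent can move each draw to his next work date and invent the result of the last one. Deterring this deviation requires the following.

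**Lemma 2 (Postponement).** *If an optimal plan has $M_{t_i}=M_{t_j}$, where $1\le i\le j\le n$, then*
$$\sum_{h=i}^{j-1}(\gamma_h-\gamma_{h+1})|x_{h-1}|+\gamma_j|x_{j-1}|\le\eta\,\underline x_{j-1}. \tag{2}$$

Taking $i=j$ shows that every draw of an optimal plan satisfies
$$\gamma_j|x_{j-1}|\le\eta\,\underline x_{j-1}. \tag{3}$$
Under discounting, $\gamma_{h+1}\le\delta\gamma_h$, so (2) implies
$$(1-\delta)\gamma_i|x_{i-1}|\le\eta\,\underline x_{j-1}. \tag{4}$$

### 3.2 Bets with Deadlines

To obtain a near converse, we divide the search into blocks. Each block gets one bet, which expires when the block ends and is large enough to cover all remaining costs.

**Lemma 3 (Sufficient Deadlines).** *Let $0=n_0<n_1<\dots<n_k=n\le T$, and let $\Gamma(h)=\sum_{j=h+1}^nc_{T-n+j}|x_{j-1}|$. Then $N_k\ge n$ if*
$$\sum_{i=1}^k\frac{\Gamma(n_{i-1})}{\eta\,\underline x_{n_i-1}}\le1. \tag{5}$$

### 3.3 Effort Incentives under Scoring Rules

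For a static menu $M$, let $U(x)=\max_{r\in M}x\cdot r$. Whatever the work dates, planning $h$ draws earns
$$B(h)=U(x_h)+\sum_{j\le h}\sum_sU(y_j^s).$$
Let $C(h)$ be the least expected cost of $h$ draws. For $m\le T$, the menu induces at least $m$ draws if
$$B(m)-B(h)\ge C(m)-C(h)\quad\text{for all }h<m. \tag{6}$$

Call $\tilde c_h=(C(h)-C(h-1))/|x_{h-1}|$ the *virtual cost* of draw $h$. With nondecreasing costs, the first $h$ dates are cheapest, and $\tilde c_h=c_h$. Under discounting, the last $h$ dates are cheapest. Then $C(h)=c\sum_{j\le h}\beta^{h-j}|x_{j-1}|$, and
$$\tilde c_h=c+(\beta-1)\frac{C(h-1)}{|x_{h-1}|}=c\Big[1+(\beta-1)\sum_{u=1}^{h-1}\beta^{u-1}\frac{|x_{h-1-u}|}{|x_{h-1}|}\Big]. \tag{7}$$
This is increasing in $h$. Costs that fall with the date thus act like costs that rise with the number of draws.

The next lemma is the part of LL's conclusions that holds for arbitrary $c_t$. Its proof is self-contained.

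**Lemma 4 (Static Replacement).** *In a canonical class, suppose an optimal plan under some contract has draw costs $\gamma_1,\dots,\gamma_n$. Let $1\le m\le n$, and let $0<\gamma'_1\le\dots\le\gamma'_m$ satisfy $\gamma_j'\le\gamma_j$. Then some static menu has*
$$B(m)-B(h)\ge\sum_{j=h+1}^m\gamma'_j|x_{j-1}|\quad\text{for all }h<m.$$

## 4 The Stationary Case and a Numerical Illustration

For $a\in(0,1)$, define
$$\psi_h(a)=1+(\beta-1)\sum_{u=1}^{h-1}\beta^{u-1}a^{-u}.$$

**Proposition 1 (Stationary Environment).** *Under discounting, let $a_0=a_1=a$ and $G=\eta\min\{p_0,p_1\}$. With $\max\emptyset=0$,*
$$N_\infty=\max\{1\le n\le T: c\beta^{n-1}\le G\},\qquad N_1=\max\{1\le m\le T:c\,\psi_m(a)\le G\}.$$

Here $G$ is the most that one draw can be worth to the agent. A dynamic contract needs it to cover the actual cost of the first draw. A scoring rule needs it to cover the virtual cost of the last.

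For example, let a day of work reveal the state with probability $0.05$. Take $\delta=0.9998$, about seven percent a year, with $G=1.1c$ and $T\ge477$.

| Contract | Days of search | Probability the state is not found |
|---|---|---|
| Best scoring rule | 64 | about $0.038$ |
| Best dynamic contract | 477 | below $10^{-10}$ |

## 5 Implementing Maximum Effort via Scoring Rules

**Theorem 1 (Admissible Cost Profiles).** *Fix $T$, positive numbers $g_1,\dots,g_T$, and any one of the three canonical classes. The following are equivalent:*

1. *$N_1=N_\infty$ for every technology in the class, every prior, and all costs $c_t=cg_t$ with $c>0$.*
2. *$g_1\le g_2\le\dots\le g_T$.*

With rising costs, virtual costs never exceed the costs of any plan, so Lemma 4 applies. A single decrease, however small, gives the agent a reason to postpone. If signals arrive quickly enough, the draw he gives up is too unlikely to matter.

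## 6 Insufficiency under Discounting

### 6.1 Every Learning Technology

The counterexamples in Theorem 1 tailor the technology to the cost profile. Under discounting, no tailoring is needed. Define
$$\rho=\ln\beta,\qquad\kappa_\theta=-\ln a_\theta,\qquad\zeta=\frac{\rho+\kappa_0}{\kappa_1},\qquad\sigma_k=\rho+\frac{\kappa_1}{1+\zeta+\dots+\zeta^{k-1}}.$$
The sequence $\sigma_k$ decreases strictly from $\sigma_1=\rho+\kappa_1$ to $\sigma_\infty=\max\{\rho,\kappa_1-\kappa_0\}$.

**Theorem 2 (Growth of Effort).** *Fix any informative technology, any interior prior, any $\delta\in(0,1)$, and any $k\ge1$. Let $c\to0$ with $T\ge\ln(1/c)/\rho$. Then*
$$N_k=\frac{\ln(1/c)}{\sigma_k}+O(1),\qquad N_\infty=\frac{\ln(1/c)}{\sigma_\infty}+O(\ln\ln(1/c)).$$
*In particular, $N_k<N_{k+1}$ for all small enough $c$, and*
$$\frac{N_\infty}{N_1}\longrightarrow\frac{\rho+\kappa_1}{\max\{\rho,\ \kappa_1-\kappa_0\}}>1.$$

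A dynamic contract faces two separate limits. The first draw becomes more expensive at rate $\rho$ as the search lengthens. The last draw becomes less valuable at the rate $\kappa_1-\kappa_0$ at which beliefs drift. Only the tighter limit matters.

A scoring rule must instead pay for starting early out of the ex ante value of the last draw. That value decays at rate $\kappa_1$, so the rates $\rho$ and $\kappa_1$ add.

### 6.2 The Worst Case in the Canonical Classes

Fix $\lambda\in(0,1)$, and set
$$a=1-\lambda,\qquad L(n)=\log_{1/a}(1+\lambda n/a).$$
For a canonical class, consider all instances with a technology in the class, $\lambda_1\le\lambda$, and any prior, $c$, $T$, and $\delta\in(0,1)$. Let $\underline N(n)$ be the smallest value of $N_1$ among the instances with $N_\infty\ge n$.

**Theorem 3 (Logarithmic Guarantee).** *Under discounting with $\lambda_1\le\lambda$:*

1. *In the stationary class, $\underline N(n)=\lfloor L(n)\rfloor$ for every $n\ge1$.*
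2. *In the perfect-learning class, $\lfloor L(n)\rfloor-1\le\underline N(n)\le\lfloor L(n)\rfloor$ for all large $n$.*
3. *In the single-signal class, $\underline N(n)=\log_{1/a}(n\ln n)+O(1)$ as $n\to\infty$.*

*The threshold in part 2 and the constant in part 3 depend only on $\lambda$.*

Our worst-case examples have nearly patient agents. If $n$ draws are feasible, the last draws of the stationary benchmark have slack of relative size at least about $(\beta-1)n$. By (7), a scoring rule with $m$ draws uses slack of order $(\beta-1)a^{-m}$. The factor $\beta-1$ cancels, leaving $a^{-m}\approx n$.

In the stationary examples, the search ends without a signal with probability $a^n$ under the dynamic contract. Under every scoring rule, this probability is at least $1/(1+\lambda n/a)$. These examples work at every prior.

The sharp single-signal examples use priors close to one. Remark 1 in Appendix C shows that the gap is still exponential at the uniform prior.

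## 7 Final Thoughts

LL's reduction to stopping strategies rests on the agent's ability to move work earlier at no cost. Theorem 1 shows that their three results need this feature. Under discounting, the three classes still guarantee something, but only the logarithmic amount in Theorem 3.

Several questions remain. Outside stationary environments we have found growth rates and worst cases, but not the optimal contract for each parameter value. Theorem 3 gives no guarantee outside the canonical classes. We have also not considered contracts that use public randomization.

## Appendix A: Structures of Dynamic Incentives

### A.1 Postponement

**Proof of Lemma 1.** The history of $i$ null draws has positive probability. There the agent can stop and select any $r\in M_{t_i}$. He can also skip draws $i+1,\dots,j$ and continue as if they had been null. These deviations give the two inequalities.

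The bound $w_{j,\theta}\le1$ is clear. We prove $w_{j,\theta}\ge0$ by backward induction from $w_n=z$. Fix $\theta$, and let $\theta'=1-\theta$. Suppose the agent *simulates* draw $j$: he skips it, samples an outcome from the distribution in state $\theta'$, and follows the plan as if that outcome were real. This is a mixture of plans, so it cannot be profitable. Its continuation vector is
$$\hat w=\sum_s\lambda^s_{\theta'}r_j^s+a_{\theta'}w_j\in[0,1]^2 .$$
By (1), $\hat w_{\theta'}=w_{j-1,\theta'}+\gamma_j$. The deviation gains in state $\theta'$, so it must lose in state $\theta$. Hence $w_{j-1,\theta}\ge\hat w_\theta\ge0$. ∎

**Proof of Lemma 2.** Choose $\theta$ with $x_{j-1,\theta}=\underline x_{j-1}$, and define $\hat w$ as above. The numbers $\hat w_\theta$ and $w_{j-1,\theta}+\gamma_j$ are expectations of one $[0,1]$-valued function under two distributions at total variation distance $\eta$. They differ by at most $\eta$, so
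$$x_{j-1}\cdot(\hat w-w_{j-1})\ge\gamma_j|x_{j-1}|-\eta\,\underline x_{j-1}.$$
Simulating draw $j$ frees date $t_j$. The agent can therefore also move draw $h$ to date $t_{h+1}$ for each $i\le h<j$. The menu is constant over these dates, so all his selections remain available. The move saves $\sum_{h=i}^{j-1}(\gamma_h-\gamma_{h+1})|x_{h-1}|$. The total gain must be nonpositive, which gives (2). ∎

### A.2 Bets with Deadlines

A *bet of strength $\pi$ on draw $j$* is a choice between a default reward $\omega(\ell_{j-1},0)$ and an alternative $\omega(0,1)$, where $\omega=\pi/(\eta x_{j-1,1})$. Its largest payment, which we call its *size*, is $\pi/(\eta\underline x_{j-1})$.

Let $v_j=(-\ell_{j-1},1)$. Choosing optimally on the basis of $h$ planned draws earns $\pi f_j(h)$ more than the default, where
$$f_j(h)=\frac{1}{\eta x_{j-1,1}}\Big[(x_h\cdot v_j)^++\sum_{i\le h}\sum_s(y_i^s\cdot v_j)^+\Big].$$
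We use three properties.

- The function $f_j$ is nondecreasing, because $x_{h-1}=x_h+\sum_sy_h^s$ and the positive part is subadditive.
- We have $f_j(j)-f_j(j-1)=1$. Indeed, $x_h\cdot v_j\le0$ for $h\ge j-1$, and $y_j^s\cdot v_j=x_{j-1,1}(\lambda_1^s-\lambda_0^s)$.
- In a stationary environment, the same computation gives $f_1(h)=H(h)$.

Bets whose sizes sum to at most one define a contract. The agent chooses a side of each bet and receives the sum. Each bet has a *deadline*, after which only its default is available.

Suppose a plan has $h$ work dates up to the deadline of a given bet. It can take that bet's alternative only after a signal on one of the first $h$ draws, or on stopping after $h$ null draws. So it earns at most $\pi f_j(h)$ above the default from that bet.

If $h\ge j-1$ for every bet, these bounds are attained simultaneously. The agent takes all profitable unexpired alternatives when a signal arrives, and takes the defaults otherwise. The bounds are also attained if all deadlines equal $T$.

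**Proof of Lemma 3.** For $i=1,\dots,k$, offer a bet of strength $\Gamma(n_{i-1})$ on draw $n_i$, with deadline $T-n+n_i$. By (5) this is a contract, and it has $k$ distinct menus.

Take any plan with fewer than $n$ draws. For $0\le i\le k$, let $h_i$ count its work dates up to $T-n+n_i$. Since $h_0\ge n_0$ and $h_k<n_k$, there is a least $i\ge1$ with $h_i<n_i$. Form a new plan that keeps the work dates up to $T-n+n_{i-1}$ and works at every later date.

The new counts satisfy $h'_l\ge\max\{h_l,n_l\}$ for all $l$. With optimal selections, the new plan therefore earns weakly more from every bet, and at least $\Gamma(n_{i-1})$ more from bet $i$.

For $j>n_{i-1}$, the new plan has at least $j-1$ work dates before $T-n+j$. Its expected cost after date $T-n+n_{i-1}$ is thus at most $\Gamma(n_{i-1})$, and its earlier cost is unchanged. So it is weakly better, and it has at least $n$ draws. ∎

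### A.3 Static Replacement

**Proof of Lemma 4.** Write $\Gamma'_h=\sum_{j=h+1}^m\gamma'_j|x_{j-1}|$ and $\Phi_h=x_h\cdot w_h$.

*Stationary environment.* Offer one bet of strength $G=\eta\underline x_0$ on draw 1, with deadline $T$. Then $B(h)=B(0)+GH(h)$, and $\gamma_j'\le G$ by (3).

*Single-signal environment.* Drop the superscript $s$, and offer $M=\{r_1,\dots,r_m,w_m\}$. This menu is feasible by Lemma 1. By (1),
$$\Phi_{h-1}-\Phi_h=y_h\cdot r_h-\gamma_h|x_{h-1}|. \tag{8}$$

We claim that $U(x_h)\le\Phi_h$ for $0\le h\le m$. Lemma 1 covers $w_m$ and every $r_j$ with $j\ge h$. So if $h$ is the first index at which the claim fails, some $j<h$ has $x_h\cdot r_j>\Phi_h$ and $x_{h-1}\cdot r_j\le\Phi_{h-1}$. Put $d=r_j-r_h$. Then:

- $y_h\cdot d<0$, by subtracting these two inequalities and using (8);
- $x_h\cdot d>0$, because $x_h\cdot r_h\le\Phi_h$;
- $y_j\cdot d\ge0$, because $r_h$ was available after a signal on draw $j$.

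The posterior at $y_h$ lies between the posteriors at $x_h$ and $y_j$. Hence $y_h$ is a nonnegative combination of $x_h$ and $y_j$, contradicting these signs.

The claim and (8) now give
$$B(m)-B(h)\ge\sum_{j=h+1}^my_j\cdot r_j+\Phi_m-\Phi_h=\sum_{j=h+1}^m\gamma_j|x_{j-1}|\ge\Gamma'_h .$$

*Perfect-learning environment.* Here $\eta=\lambda_1$. As in LL, we use a menu of the form $\{(1,0),(0,b)\}$. Set
$$b=\frac{\gamma'_m|x_{m-1}|}{\lambda_1x_{m-1,1}},$$
which is at most one by (3). Since
$$B(h)=p_0-x_{h,0}+b(p_1-x_{h,1})+\max\{x_{h,0},\,bx_{h,1}\},$$
we have
$$B(m)-B(h)\ge\min\{b(x_{h,1}-x_{m,1}),\ x_{h,0}-bx_{m,1}\}.$$
The first term equals $\sum_{j=h+1}^mb\lambda_1x_{j-1,1}$. It is at least $\Gamma_h'$ because $\gamma_j'|x_{j-1}|/x_{j-1,1}$ is nondecreasing in $j$.

For the second term, return to the original contract and let $R_{j,\theta}=\max_{r\in M_{t_j}}r_\theta$. This is the payment after draw $j$ reveals $\theta$, and it is nonincreasing in $j$. Let $d=R_m-w_m$, which is nonnegative. The inequality $x_{m-1}\cdot w_{m-1}\ge x_{m-1}\cdot w_m$ reads
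$$\gamma_m|x_{m-1}|\le\sum_\theta\lambda_\theta x_{m-1,\theta}d_\theta .$$
Multiplying by $a_1/\lambda_1$ and using $\lambda_0a_1/\lambda_1\le a_0$ gives $bx_{m,1}\le x_m\cdot d$.

After $h$ null draws, the agent could stop and secure $R_{h+1,1}$ in state 1. Hence
$$x_{h,1}R_{h+1,1}\le\Phi_h\le(x_h-x_m)\cdot R_{h+1}+x_m\cdot w_m-\Gamma_h'\le x_h\cdot R_{h+1}-x_m\cdot d-\Gamma'_h .$$
Since $R_{h+1,0}\le1$, it follows that $\Gamma'_h\le x_{h,0}-x_m\cdot d\le x_{h,0}-bx_{m,1}$. ∎

## Appendix B: Stationary Environments and Cost Profiles

**Proof of Proposition 1.** An optimal plan with $n\ge1$ draws has $c\beta^{n-1}\le\gamma_1\le G$ by (3).

Conversely, suppose $c\beta^{n-1}\le G$ and $n\le T$. Put $\gamma_i=c\beta^{n-i}$ for $i\le n$, and $\gamma_{n+1}=0$. For each $i\le n$, offer a bet on draw 1 with strength $\gamma_i-\gamma_{i+1}$ and deadline $T-n+i$. The sizes sum to $\gamma_1/G\le1$.

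A plan with $h_i$ work dates up to $T-n+i$ earns, with optimal selections, $\sum_i(\gamma_i-\gamma_{i+1})H(h_i)$ above the defaults. Its expected cost is at least this sum, with equality if it uses only the last $n$ dates. Working on all of those dates is therefore optimal.

Under a scoring rule, an optimal plan with $m$ draws uses the last $m$ dates. With $i=1$ and $j=m$, the left side of (2) is $C(m)-C(m-1)$. By (7), inequality (2) then says $c\psi_m(a)\le G$. Conversely, if $c\psi_m(a)\le G$, the static bet with $B(h)=B(0)+GH(h)$ satisfies (6), because $\psi_h(a)$ increases in $h$. ∎

**Proof of Theorem 1.** Suppose $g$ is nondecreasing and $N_\infty\ge1$. Take an optimal plan with $N_\infty$ draws. Since $t_j\ge j$, Lemma 4 applies with $m=N_\infty$ and $\gamma'_j=c_j=\tilde c_j$. This gives (6), so $N_1=N_\infty$.

Now suppose $g_t>g_{t+1}$ for some $t$. Take the uniform prior and $a\in(0,1/2)$. For the stationary and perfect-learning classes, use two revealing signals with $a_0=a_1=a$. For the single-signal class, use $a_1=a$ and $a_0=2a$. In both cases,
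$$\underline x_j=a^j/2,\qquad a^j\le|x_j|\le2^Ta^j\qquad(j\le T).$$

Let $\bar g=\max_ug_u$, $\varepsilon=1/(\bar gT^22^{T+1})$, and $c=\varepsilon\eta$. With $n=k=T$, we have $\Gamma(j)\le\varepsilon\eta\bar gT2^Ta^j$, so (5) holds and $N_\infty=T$.

If a scoring rule induced $T$ draws, then (2) with $i=t$ and $j=t+1$ would give
$$\varepsilon\eta(g_t-g_{t+1})a^{t-1}\le\eta a^t/2 .$$
This is false when $a<2\varepsilon(g_t-g_{t+1})$. ∎

## Appendix C: Insufficiency under Discounting

### C.1 Growth of Effort

**Proof of Theorem 2.** Let $\Lambda=\ln(1/c)$. The letter $K$ denotes constants independent of $c$, $T$, and $n$. For a partition $0=n_0<\dots<n_l=n$, define
$$E_i=\rho(n-n_{i-1})-\kappa_0n_{i-1}+\kappa_1n_i=\rho n+\kappa_1(n_i-\zeta n_{i-1}).$$

*Step One: two bounds for a block.* Suppose an optimal plan with $n$ draws faces a single menu during draws $n_{i-1}+1,\dots,n_i$. Then (4) gives
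$$(1-\delta)\,c\beta^{n-n_{i-1}-1}p_0a_0^{n_{i-1}}\le a_1^{n_i-1},\qquad\text{so}\qquad E_i\le\Lambda+K. \tag{9}$$
In the other direction, $\Gamma(h)\le c\beta^{n-h-1}a_0^h/(1-\delta)$ and $\underline x_j\ge\underline x_0a_1^j$. Hence (5) holds whenever
$$K\sum_ie^{E_i-\Lambda}\le1. \tag{10}$$

*Step Two: $k$ reporting dates.* Let $Z_i=\sum_{u=0}^{i-1}\zeta^u$, with $Z_0=0$. A contract with at most $k$ menus divides the draws into $l\le k$ blocks. By telescoping,
$$\sum_{i=1}^l\frac{\zeta^{l-i}}{Z_l}E_i=\rho n+\frac{\kappa_1n}{Z_l}=\sigma_ln\ge\sigma_kn .$$
The weights sum to one, so (9) gives $\sigma_kN_k\le\Lambda+K$.

For the converse, take $n_i=\lfloor nZ_i/Z_k\rfloor$, which is strictly increasing in $i$ when $n$ is large. Since $Z_i-\zeta Z_{i-1}=1$, every $E_i$ equals $\sigma_kn+O(1)$. Thus (10) holds for $n=\lfloor(\Lambda-K')/\sigma_k\rfloor$ with a large constant $K'$. Also $n\le\Lambda/\rho\le T$, so Lemma 3 applies.

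*Step Three: unrestricted contracts.* Take $n_i=i$, for which (9) always applies. Then
$$E_i=\rho n+\kappa_1+(\kappa_1-\kappa_0-\rho)(i-1),$$
so $\max_iE_i=\sigma_\infty n+O(1)$. Now (9) gives $\sigma_\infty N_\infty\le\Lambda+K$. Conversely, (10) holds for $n=\lfloor(\Lambda-\ln\Lambda-K')/\sigma_\infty\rfloor\le T$ with $K'$ large. ∎

### C.2 Stationary and Perfect-learning Environments

**Proof of Theorem 3, parts 1 and 2.** Let $A_m=\sum_{u=0}^{m-1}a^{-u}$. Then $A_m\ge m$, and $A_m\le n$ if and only if $m\le L(n)$. For every technology with $\lambda_1\le\lambda$,
$$\tilde c_m\le c\,\psi_m(a)\le c\beta^{A_m-1}. \tag{11}$$
The first inequality follows from (7). The second is an equality at $m=1$, and follows by induction from Bernoulli's inequality:
$$\beta^{A_{m+1}-1}-\beta^{A_m-1}=\beta^{A_m-1}\big(\beta^{a^{-m}}-1\big)\ge\beta^{m-1}a^{-m}(\beta-1)=\psi_{m+1}(a)-\psi_m(a).$$

*Guarantees.* Suppose $N_\infty\ge n$. Then some optimal plan has $\gamma_j\ge c\beta^{n-j}$ for all $j\le n$.

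In the stationary class, take $m=\lfloor L(n)\rfloor$. By (11) and (3), $\tilde c_m\le c\beta^{n-1}\le G$. Proposition 1 gives $N_1\ge m$.

In the perfect-learning class, take $m=\lfloor L(n)\rfloor-1$. For large $n$ we have $m-1\le a^{-m}$, so $A_m+m-1\le A_{m+1}\le n$. By (11),
$$\tilde c_j\le\tilde c_m\le c\beta^{n-m}\le\gamma_j\qquad(j\le m).$$
Lemma 4 with $\gamma_j'=\tilde c_j$ gives (6), so $N_1\ge m$.

*Examples.* Use two revealing signals with $\lambda_0=\lambda_1=\lambda$. This technology belongs to both classes. Take any prior, $T=n$, and $c=G\beta^{1-n}$, so that $N_\infty=n$.

Let $m=\lfloor L(n)\rfloor+1$. As a function of $\beta$, the difference $\psi_m(a)-\beta^{n-1}$ vanishes at $\beta=1$ and has derivative $A_m-n>0$ there. For $\beta$ slightly above one, $c\psi_m(a)>G$, and Proposition 1 gives $N_1\le\lfloor L(n)\rfloor$. ∎

### C.3 Single-signal Environment

**Proof of Theorem 3, part 3.** Here $\eta=\lambda_1-\lambda_0$. Write $q=a_1/a_0$. Throughout, $n$ is large in terms of $\lambda$.

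*Step One: the example.* Take
$$T=n,\qquad\delta=1-1/n,\qquad a_1=a,\qquad q=1-1/\ln n.$$
Then $\lambda_0\ge\lambda/2$ and $c_t\le c\beta^{n-1}\le3c$. Choose the prior so that $\ell_n\ge1$. For $j<n$,
$$\underline x_j=p_0a_0^j,\qquad\frac{|x_j|}{\underline x_j}\le2\ell_j\le\frac{2q^j}{p_0},\qquad\Gamma(j)\le\frac{3c|x_j|}{\lambda_0}.$$
With $n_i=i$, the left side of (5) is at most $6c\ln n/(\lambda_0\eta p_0)$. Setting $c=\lambda_0\eta p_0/(6\ln n)$ gives $N_\infty=n$.

If a scoring rule induces $m\ge1$ draws, then (4) with $i=1$ and $j=m$ gives $c/n\le\eta p_0a_0^{m-1}$. Thus
$$a_0^{-(m-1)}\le\frac{12\,n\ln n}{\lambda}.$$
Since $\ln(1/a_0)=\ln(1/a)-O(1/\ln n)$, we obtain $m\le\log_{1/a}(n\ln n)+O(1)$.

*Step Two: a bound on costs.* Now consider any single-signal instance with $\lambda_1\le\lambda$ and $N_\infty\ge n$. Fix an optimal plan with at least $n$ draws. Let
$$m=\lfloor\log_{1/a}(\varepsilon n\ln n)\rfloor,\qquad\hat c=c\beta^{n-2m-1},$$
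where $\varepsilon\in(0,1)$ is chosen below and depends only on $\lambda$. For large $n$ we have $n\ge6m$, and $\hat c\le\gamma_j$ for $j\le2m+1$. We claim that
$$Q:=H(m)\sum_{j=0}^{m-1}\frac{\hat c}{\eta\,\underline x_j}\le\frac n2. \tag{12}$$

Case 1: $\lambda_0<\lambda/2$. Applying (3) to draws $1$ and $2m+1$ gives
$$\hat c\le\eta\underline x_0\le2\eta p_0p_1,\qquad\hat c\le\eta\ell_{2m}=\eta q^{2m}p_1/p_0.$$
Multiplying these bounds yields $\hat c\le2\eta p_1q^m$. Together with $\hat c\le\eta p_0$, this gives $\hat c/(\eta\underline x_j)\le2a_0^{-m}$ for $j<m$. Hence $Q\le2m^2(1-\lambda/2)^{-m}=o(n)$.

Case 2: $\lambda_0\ge\lambda/2$. For a draw $j$, let $d=r_j-w_j$ and $X_\theta=x_{j-1,\theta}d_\theta$. By (1), $w_{j-1,\theta}-w_{j,\theta}=\lambda_\theta d_\theta-\gamma_j$. Lemma 1 therefore gives
$$\lambda_0X_0+\lambda_1X_1\ge\gamma_j|x_{j-1}|,\qquad a_0X_0+a_1X_1\le0 .$$
Since $\lambda_1a_0-\lambda_0a_1=\eta$, eliminating each variable in turn gives
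$$\eta X_1\ge a_0\gamma_j|x_{j-1}|,\qquad-\eta X_0\ge a_1\gamma_j|x_{j-1}|.$$
Using $|x_{j-1}|\ge x_{j-1,1}$, we conclude that
$$w_{j-1,1}-w_{j,1}\ge\frac{\lambda_0a_1\gamma_j|x_{j-1}|}{\eta x_{j-1,1}},\qquad w_{j,0}-w_{j-1,0}\ge\frac{\lambda_0a_1\gamma_j|x_{j-1}|}{\eta x_{j-1,0}} .$$

Sum each inequality over draws $1,\dots,j+1$. The left sides total at most one, by Lemma 1. On the right, $|x_i|\ge a_1^i$, and $a_1^i/x_{i,\theta}$ is nonincreasing in $i$. Hence
$$\frac{\hat c}{\eta\,\underline x_j}\le\frac{a_1^{-j}}{(j+1)\lambda_0a_1}\qquad(j<m).$$
Since $H(m)\le1/\lambda_0$,
$$Q\le\frac4{\lambda^2a}\sum_{j=0}^{m-1}\frac{a^{-j}}{j+1}\le K\frac{a^{-m}}m\le K'\varepsilon n$$
for large $n$, where $K$ and $K'$ depend only on $\lambda$. Choosing $\varepsilon\le1/(2K')$ proves (12).

*Step Three: the scoring rule.* By (7),
$$C(j)-C(j-1)=c|x_{j-1}|+(\beta-1)C(j-1).$$
We cover the two terms with separate static menus.

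For the first term, apply Lemma 4 with the constant sequence $\gamma'_j=c\beta^{n-m}$, and multiply all rewards by $\beta^{m-n}$. The resulting menu pays at most $\beta^{m-n}$ and has $B(m)-B(h)\ge\sum_{j=h+1}^mc|x_{j-1}|$.

For the second term, add a bet of strength $(\beta-1)C(j-1)$ on each draw $j\le m$, with deadline $T$. These bets raise $B(m)-B(h)$ by at least $\sum_{j=h+1}^m(\beta-1)C(j-1)$. The sum of the menus therefore satisfies (6).

It remains to check the reward bound. Since $C(j-1)\le c\beta^{m-1}H(m)$, the sizes of the bets total at most $(\beta-1)\beta^{3m-n}Q$. By (12), $Q\le n-3m$, so
$$(\beta-1)\beta^{3m-n}Q\le(\beta-1)\sum_{i=1}^{n-3m}\beta^{-i}=1-\beta^{3m-n}\le1-\beta^{m-n}.$$
All rewards thus lie in $[0,1]$, and $N_1\ge m=\log_{1/a}(n\ln n)-O(1)$. ∎

**Remark 1 (Uniform Prior).** In Step One, take instead $p_0=p_1=1/2$ and $q=1-1/n$. Then $\underline x_j=a^j/2$ and $|x_j|/\underline x_j\le5$ for $j<n$. Condition (5) holds with $c=\lambda_0\eta/(15n)$, so $N_\infty=n$. For a scoring rule inducing $m$ draws, (4) gives $c/n\le\eta a^{m-1}/2$. Hence $N_1\le2\log_{1/a}n+O(1)$.
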